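# Scheduling and Routing Single-Path Flows with Hard Deadlines: Tight Bounds on Link Speedup

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scheduler that saves energy in a data center network must respect flow deadlines and link capacities, and must usually keep each flow on one path. We determine, up to a constant factor, how much extra link speed an efficient offline algorithm needs for this. Links are identical and preemptive. Each flow has an arbitrary size, release time and deadline, and an explicit list of candidate paths. We consider two versions of the problem.

In the packet version, each flow is stored and forwarded in equal packets, whose size may differ between flows. Suppose that every flow has at most $\kappa$ packets or has only paths of at most $\kappa$ links. If the instance is feasible, we meet all deadlines with speedup $O(\log\kappa/\log\log\kappa)$, in expected time polynomial in the input size and the time horizon. The speedup depends on no other parameter.

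In the fluid version with paths of at most $H$ links, we obtain speedup $O(\log H/\log\log H)$ in expected polynomial time. For every fixed power exponent, the dynamic energy of the same schedule is within a constant factor of the optimum. We prove that improving either speedup by more than a constant factor is NP-hard.

## I. Introduction

A data center network can save energy by slowing down its links, but only as far as the deadlines of its applications allow. Wang, Zhang, Zheng, Vasilakos, Ren and Liu [1] formalized this as Deadline-Constrained Flow Scheduling and Routing (DCFSR). Every flow must be sent on a single path between its release time and its deadline, over links of bounded rate. They gave a randomized rounding algorithm whose energy ratio is polynomial in the number of flows and in the ratio of the time horizon to the shortest gap between two events.

Their work leaves two basic questions open. *i)* The rounding may exceed the maximum link rate. Some excess is unavoidable for an efficient algorithm, since even deciding feasibility is NP-hard. How much is needed? *ii)* The analysis treats a flow as a fluid that crosses its whole path at once, while switches store and forward packets. What can be guaranteed for packets?

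General rounding theorems give partial answers. Write
$$\Lambda(x)=\frac{\log (x+4)}{\log\log (x+4)},$$
with logarithms to base 2. Suppose that all packets have unit size and that a flow has at most $k$ packets and $H$ hops. Rounding over all pairs of a link and a time step [2] needs speedup $O(\Lambda(|\mathcal E|T))$, where $\mathcal E$ is the set of links and $T$ is the horizon. The local lemma [3], [4] improves this to $O(\Lambda(kH))$. Constant bounds are known for single packets with a common release time and deadline [5], [6].

We show that the right parameter is the *minimum* of $k$ and $H$, for arbitrary time windows and packet sizes. The reason is that a flow has two ways to escape a congested link. If its path is short, it can stay silent during the congestion and send faster at other times. If it has few packets, it can shift them in time and catch up on later hops. Our contributions are as follows.

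*i)* For packet flows with explicit path lists, we achieve speedup $O(\Lambda(\kappa))$, where $\kappa$ is the largest value of $\min\{k,H\}$ over all flows (Theorem 4). In particular, a constant speedup suffices for flows of arbitrary sizes with boundedly many packets each, however long their paths are.

*ii)* For fluid flows with explicit path lists, we achieve speedup $O(\Lambda(H))$ together with a constant ratio for dynamic energy (Theorem 1).

*iii)* We prove matching NP-hardness for every sufficiently large fixed $\kappa$ or $H$ (Theorem 2).

All our algorithms are offline and use preemption. The packet algorithm is polynomial in the horizon $T$, and it carries no energy guarantee. We make no attempt to optimize constants, and they are large.

Section II presents the model. Section III treats fluid flows. Section IV formulates the packet version and proves the hardness result. Section V gives the algorithm for packets. Section VI reviews related work and Section VII concludes.

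## II. The Model

### A. The Network

The network is a directed multigraph with a set $\mathcal E$ of identical links, whose maximum rate is normalized to 1. A link may preempt transmissions and divide its rate among flows. As in the algorithm **Random-Schedule** of [1], the rates of flows on a link add up. A schedule has *speedup* $s$ if the total rate $x_e(t)$ is at most $s$ on every link at all times. Buffers are unbounded.

An active link draws power $\sigma+\mu x^\alpha$, where $\alpha>1$ is fixed. Taking $\mu=1$, the *dynamic energy* is $\sum_e\int x_e(t)^\alpha dt$. We do not optimize the idle term, which is a constant when links stay powered.

### B. Applications

There are $n$ flows. Flow $i$ has a size $w_i$, a window $[r_i,d_i]$, and an explicit list $\mathcal P_i$ of simple paths from its source to its destination. These paths have at most $H_i$ links. A schedule selects one path for each flow and delivers all its data inside its window. An instance is *feasible* if it has a schedule with speedup 1.

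- In the **fluid version**, a flow has one rate function, which applies to all links of its path.
- In the **packet version**, flow $i$ consists of $k_i$ packets of size $p_i=w_i/k_i$. A packet may start on a link only after it has completely crossed the previous one. Packet sizes, release times and deadlines are integers in $[0,T]$.

A *dyadic interval* has the form $[a2^u,(a+1)2^u)$ with integers $a,u$. We write $3I$ for the union of $I$ and its two neighbors of the same length.

### C. Preliminaries

Let $X_1,\dots,X_n$ be independent variables with finite ranges. An *atom* $Y$ assigns values to a nonempty set of $|Y|$ of them. Put $\lambda(Y)=2^{|Y|}\Pr[Y]$.

Consider finitely many constraints. Each constraint $c$ has weights $Q_c(Y)\ge0$ such that, whenever $c$ is violated, the atoms that hold have total weight at least 1. A *resampling step* picks any violated $c$, draws an atom that holds with probability proportional to $Q_c$, and redraws its variables.

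**Lemma 1.** *Suppose that for every $c$ and every $i$,*
$$\sum_YQ_c(Y)\lambda(Y)\le\tfrac18,\qquad \sum_c\sum_{Y\ni X_i}Q_c(Y)\lambda(Y)\le\tfrac18 .$$
*Then the expected number of resampling steps is at most $n/2$.*

*Proof.* We use the following case of a theorem of Harris and Srinivasan [4, Theorem 2.6(b) of the arXiv version]. The bad events are atoms. A function $Q$ with values in $[0,1]$ has sum at least 1 over the sub-atoms of each bad event, and any two such sub-atoms of positive weight share a variable. Each step resamples a sub-atom of a true bad event, drawn in proportion to $Q$. If
$$\mu(Y)\ge Q(Y)\Pr[Y]\prod_{Y'}(1+\mu(Y'))$$
for all $Y$, where $Y'$ ranges over the atoms sharing a variable with $Y$, then the expected number of steps is at most $\sum_Y\mu(Y)$.

Take an integer $M\ge\max Q_c(Y)$, and give each $c$ single-valued variables $Z_c,Z_{c,1},\dots,Z_{c,M}$. A bad event is an assignment violating $c$ together with these variables. Give $Y\cup\{Z_c,Z_{c,u}\}$ the weight $Q_c(Y)/M$ and the value $\mu=4Q_c(Y)\lambda(Y)/M$. All weighted sub-atoms of a bad event for $c$ contain $Z_c$. The $\mu$-values at any one variable sum to at most $1/2$. So the product above is at most $e^{(|Y|+2)/2}\le2^{|Y|+2}$, as required, and $\sum\mu\le n/2$. ∎

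To *forbid* an atom means to impose a constraint that has only this atom, with weight 1. The first condition then follows from the second, and we recover the Moser–Tardos algorithm [7].

## III. Scheduling and Routing Fluid Flows

### A. Problem Formulation

We use a formulation that also applies to packets. Flow $i$ has a *volume* $v_i>0$ and a probability distribution $x$ over *options*. An option $o$ consists of a path of at most $H$ links and, for each link $e$ of the path, a step function $\rho_o(e,\cdot)$ with values in $[0,1]$ and integral $v_i$. We require
$$\ell(e,t):=\sum_ox_o\rho_o(e,t)\le1,$$
and we define
$$\Psi=\sum_e\int\Big(\ell(e,t)^\alpha+\sum_ox_o\rho_o(e,t)^\alpha\Big)dt .$$

### B. The Algorithm

Number the flows by nondecreasing volume. Let $q$ be the least positive integer with $8H(q+1)2^q/q!\le1/16$, so that $q=O(\Lambda(H))$. Given one option per flow, write $\rho_i$ for the rates of flow $i$. Call $(e,t)$ *blocked for $i$* if $\sum_{j<i}\rho_j(e,t)>2q$.

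Algorithm **Trim** silences every flow at the points blocked for it. The total rate is then at most $2q+1$ everywhere, as one sees by considering the last flow that is not silenced. The next lemma selects options for which little is lost.

**Lemma 2.** *In expected polynomial time we can choose the options so that, for every $i$,*
$$\sum_e\int\rho_i(e,t)\,\mathbf 1[(e,t)\text{ is blocked for }i]\,dt\le v_i/4, \tag{1}$$
*and so that $\sum_e\int(\sum_i\rho_i)^\alpha dt=O_\alpha(\Psi)$.*

*Proof.* The variables are the options of the flows, drawn according to $x$. For constraint (1), let $Y$ consist of an option $o$ of $i$ and options $o_1,\dots,o_q$ of distinct earlier flows. Put
$$Q_i(Y)=\frac4{v_i}\sum_e\int\rho_o\,\rho_{o_1}\cdots\rho_{o_q}\,dt .$$
At a blocked point, the $q$-th elementary symmetric polynomial of the earlier rates is at least $q^q/q!\ge1$. Indeed, removing fewer than $q$ rates leaves a sum larger than $q$. Hence a violation of (1) gives total weight at least 1. Atoms can be drawn in proportion to $Q_i$ by the usual dynamic program for symmetric polynomials.

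Since $\ell\le1$, we have $\sum_YQ_i(Y)\lambda(Y)\le4H\,2^{q+1}/q!$. Let $\bar\rho_j$ be the expected rate of flow $j$. Its contribution to the constraints of later flows is at most
$$\frac{2^{q+1}}{(q-1)!}\sum_{i>j}\frac4{v_i}\sum_e\int\bar\rho_i\bar\rho_j\,dt\le\frac{2^{q+1}}{(q-1)!}\cdot\frac4{v_j}\cdot Hv_j .$$
Here we used $v_i\ge v_j$ and $\sum_i\bar\rho_i\le1$. The two bounds add up to at most $1/16$.

We control energy by one further constraint. Let $\beta=\lceil\alpha\rceil$, and let $X_o$ indicate that $o$ is chosen. At a point $(e,t)$ with positive load, let $\theta^\alpha$ be the integrand of $\Psi$, and put
$$A=\sum_{\rho_o\le\theta}\rho_oX_o,\qquad N=\sum_{\rho_o>\theta}X_o,\qquad B=\sum_{\rho_o>\theta}\rho_o^\alpha X_o .$$
Then
$$\Big(\sum_o\rho_oX_o\Big)^\alpha\le2^\alpha\big(\theta^\alpha+\theta^{\alpha-\beta}A^\beta+N^\beta B\big).$$
We have $\mathbb EA\le\theta$, $\mathbb EN\le1$ and $\mathbb EB\le\theta^\alpha$. Expanding powers over partitions of the factors gives $\mathbb EA^\beta\le\beta^\beta\theta^\beta$ and
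$$\mathbb E[N^\beta B]\le\theta^\alpha\,\mathbb E(1+N)^\beta\le(2\beta)^\beta\theta^\alpha .$$
Thus the energy is at most $2^\alpha(\Psi+\Pi(X))$. Here $\Pi$ is a polynomial of degree at most $\beta+1$ with nonnegative coefficients and no constant term, and $\mathbb E\Pi\le\Psi':=2(2\beta)^\beta\Psi$.

Impose the constraint $\Pi(X)\le2^{\beta+5}\Psi'$. Its atoms are the monomials of $\Pi$, weighted by their coefficients divided by $2^{\beta+5}\Psi'$. They have $\sum Q\lambda\le1/16$, so Lemma 1 applies. ∎

**Theorem 1.** *Consider a feasible fluid instance whose listed paths have at most $H$ links, and fix $\alpha$. In expected polynomial time we can find a schedule that meets all deadlines with speedup $O(\Lambda(H))$. Its dynamic energy is $O_\alpha(1)$ times the minimum over schedules with speedup 1 on the listed paths.*

*Proof.* The release times and deadlines cut time into intervals $I$. For $P\in\mathcal P_i$ and $I\subseteq[r_i,d_i]$, use variables $0\le y_{i,P,I}\le x_{i,P}$ subject to
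$$\sum_Px_{i,P}=1,\qquad\sum_I|I|\,y_{i,P,I}=w_ix_{i,P},\qquad\sum_{i,\,P\ni e}y_{i,P,I}\le1 .$$
A solution defines options with rates $y/x$ and volumes $w_i$. The function $\Psi$ is convex in $(x,y)$, because $y^\alpha/x^{\alpha-1}$ is. Averaging an optimal schedule over each $I$ gives a solution whose $\Psi$ is at most twice the optimal energy.

Minimize $\Psi$ within a constant factor and apply Lemma 2. Let each flow pause whenever some link of its path is blocked for it. By (1) it keeps at least $3/4$ of its volume. Scaling its rate by at most $4/3$ therefore completes it. ∎

**Corollary 1.** *In the three-level fat-tree [8], suppose that all deadlines can be met by fluid rates that respect only the capacities of the server links. Then they can be met on single shortest paths with constant speedup.*

*Proof.* Keep these rates and choose a uniformly random shortest path. Each edge switch and each pod has as many uplinks as servers, and its traffic is spread evenly over them in each direction. So $\ell\le1$, and the argument above applies with $H=6$. ∎

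## IV. Scheduling and Routing Packet Flows

### A. Problem Formulation

Let $z_i$ be the power of two in $(p_i/8,p_i/4]$. The *slots* of flow $i$ are the dyadic intervals of length $z_i$ inside $[r_i,d_i]$.

**Definition 1.** A *plan* for flow $i$ consists of a path in $\mathcal P_i$ and a slot $J(\nu,h)$ for each packet $\nu$ and hop $h$. The slots are strictly increasing in $\nu$ and in $h$.

Given a distribution over plans for each flow, let $f(e,J)$ be the expected number of plans that use slot $J$ on link $e$.

**Lemma 3.** *For a feasible instance we can find, in time polynomial in the input size and $T$, distributions of polynomial support such that*
$$\sum_{J\subseteq I}f(e,J)|J|\le|I|\quad\text{for every link }e\text{ and dyadic interval }I. \tag{2}$$

*Proof.* Take a schedule with speedup 1, and draw $\xi$ uniformly from $[1/4,3/4]$. Let $t(\nu,h)$ be the first time at which hop $h$ has carried $(\nu-1+\xi)p_i$ data of flow $i$.

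Rates are at most 1, so $t(\nu+1,h)\ge t(\nu,h)+p_i$. Before time $t(\nu,h)+(1-\xi)p_i$, hop $h$ has completed fewer than $\nu$ packets, so hop $h+1$ has carried at most $(\nu-1)p_i$. Hence also $t(\nu,h+1)\ge t(\nu,h)+p_i$. All these times are at distance at least $p_i/4$ from both ends of the window. The slots containing them therefore form a plan.

The probability that this plan uses $(e,J)$ is at most $2/p_i$ times the data of flow $i$ sent on $e$ during $J$. Since $|J|\le p_i/4$, inequality (2) follows.

To compute such distributions, number the slots of each flow from 1. Use variables $x_P$ with $\sum_{P\in\mathcal P_i}x_P=1$. Use also variables $y_P(\nu,h,t)$ for the probability that the path is $P$ and $J(\nu,h)\le t$. These are nondecreasing in $t$, from $0$ at $t=0$ to $x_P$ at the last slot, and they satisfy
$$y_P(\nu+1,h,t)\le y_P(\nu,h,t-1),\qquad y_P(\nu,h+1,t)\le y_P(\nu,h,t-1).$$
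Together with (2), this is a feasible linear program. Given a solution, pick $P$ with probability $x_P$, draw $\zeta$ uniformly from $(0,x_P]$, and set $J(\nu,h)=\min\{t:y_P(\nu,h,t)\ge\zeta\}$. This yields polynomially many plans with the right marginals. ∎

**Lemma 4.** *Let $f$ be supported on finitely many slots and satisfy (2). There are sets $E_{e,J}\subseteq J$ of measure at least $|J|/2$ with $\sum_Jf(e,J)\mathbf 1_{E_{e,J}}\le3$. Each is a union of dyadic intervals of the shortest slot length.*

*Proof.* Treat the slots by increasing length. Let $E_{e,J}$ be the part of $J$ on which $\sum_{J'\subsetneq J}f(e,J')\mathbf 1_{E_{e,J'}}\le2$. By (2) and Markov's inequality, this is at least half of $J$. At any point, the longest slot $J$ whose set contains the point contributes $f(e,J)\le1$, and the shorter slots contribute at most 2. ∎

### B. Complexity and Hardness Results

**Theorem 2.** *There is a constant $c_0>0$ such that the following holds, in both versions, for every sufficiently large fixed $\kappa$. It is NP-hard to distinguish feasible instances from those that have no schedule with speedup $c_0\Lambda(\kappa)$. This is so even if all paths have at most $\kappa$ links and every flow has size $\kappa$, with unit packets and window $[0,2\kappa]$.*

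*Proof.* A Label Cover instance is a bipartite graph $(U,V)$ in which each edge $uv$ carries a map $\pi_{uv}$ from labels of $u$ to labels of $v$. A labeling satisfies $uv$ if $\pi_{uv}$ maps the label of $u$ to that of $v$. By the PCP theorem and parallel repetition [9], [10], there is a constant $\gamma\ge1$ with the following property. For every integer $c\ge2$, it is NP-hard to distinguish satisfiable instances from those in which at most a $1/c$ fraction of the edges can be satisfied, even when all degrees and label sets have size at most $c^\gamma$.

Take the largest $c$ with $c^{3\gamma c}\le\kappa$, so that $c=\Omega(\Lambda(\kappa))$. Create a flow for each $u\in U$, with one path for each label $a$. Consider any $v\in V$ and any set of pairs $(u_1,a_1),\dots,(u_c,a_c)$ in which the $u_j$ are distinct neighbors of $v$ and the values $\pi_{u_jv}(a_j)$ are distinct. For each such choice create a *shared link* with new endpoints. Path $(u,a)$ runs through all shared links whose set contains $(u,a)$, joined by private links. It has at most $2c^\gamma c^{2\gamma(c-1)}+1\le\kappa$ links.

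A satisfying labeling selects link-disjoint paths, on which every flow finishes by time $2\kappa$.

Conversely, suppose that some choice of paths puts fewer than $c$ flows on every link. Then at each $v$ the chosen labels project to at most $c-1$ values. Giving $v$ the most frequent value satisfies more than a $1/c$ fraction of all edges. In a no-instance, therefore, some link must carry $c\kappa$ data in time $2\kappa$. This needs speedup at least $c/2$. ∎

## V. An Approximation Algorithm for Packet Flows

Flows with short paths will be handled by **Trim**. For flows with few packets we prove a rounding theorem in which each flow may speed up and slow down its own clock.

Until Section V-C, time consists of unit slots and $K$ is a sufficiently large power of two. A *cell* is a pair $(e,t)$ of a link and a slot.

**Definition 2.** A *pattern* is a finite nonempty set of cells, with at most $K$ cells in any slot and at most $K$ on any link. A slot is *active* if it contains a cell of the pattern. The *span* runs from the first active slot to the last. A *warp* is a nondecreasing map $\varphi$ from the span to itself that takes each value at most 8 times.

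Each flow has a distribution $x$ over its own patterns. The *mass* of a set of patterns is the sum of their $x$-values. Let $\ell(e,t)$ be the mass of the patterns containing $(e,t)$, and let $\ell(e,I)=\sum_{t\in I}\ell(e,t)$. Once patterns and warps are chosen, let $N(e,I)$ count the cells $(e,t)$ of chosen patterns with $\varphi(t)\in I$.

**Theorem 3.** *If $\ell\le3$ on all cells, we can choose a pattern and a warp for each flow so that*

*(a) $N(e,t)=O(\Lambda(K))$ for every cell, and*

*(b) $N(e,I)\le96\,\ell(e,3I)+2|I|/\log^2|I|$ for every link $e$ and dyadic interval $I$ with $|I|\ge K^{20000}$.*

*The expected time is polynomial in the total size of the patterns and their spans.*

Part (b) is what later allows different packet sizes to share a link. The proof draws patterns at random and looks for small, improbable sets of patterns that explain each overload. Long patterns in such a set are moved in time. If the set has no long pattern, it is redrawn.

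### A. The Algorithm

**Scales.** Let $a_0=K$ and $a_{u+1}=a_u^{100\cdot2^u}$. For a pattern $R$, let $u(R)$ be the least $u$ such that $R$ has fewer than $2a_u$ active slots.

For each flow, keep the patterns of one parity of $u(R)$, chosen to hold at least half of its mass, and renormalize. This divides the flows into two groups and at most doubles $x$. We treat the groups separately. So fix a parity $\pi\in\{0,1\}$, and assume $\ell\le6$.

Put $D_0=1$, $D_j=a_{2j+\pi-1}$ for $j\ge1$, and $\Delta_j=a_{2j+\pi}$. A pattern has *class* $j$ if $u(R)=2j+\pi$. It then has fewer than $2\Delta_j$ active slots, and at least $2D_j$ if $j\ge1$. We have $D_1\le K^{20000}$ and, for $j\ge1$,
$$K,\ D_{j-1}\le\Delta_{j-1},\qquad\Delta_{j-1}^{100\cdot4^{j-1}}\le D_j,\qquad100\log D_{j+1}\le\Delta_{j-1}. \tag{3}$$
The last inequality holds because $\log a_{u+3}\le8\cdot10^6\log^4a_u$.

Let $m_0$ be the least positive integer with $2K\cdot12^{m_0-1}/(m_0-1)!\le K^{-100000}$. Then $m_0=O(\Lambda(K))$ and $m_0\le K$. Put $m_j=\Delta_{j-1}m_{j-1}$, so that
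$$\Delta_{j-1}\le m_j\le\Delta_{j-1}^2\le\Delta_j .$$

**Frames and bins.** A *frame* of level $j$ is a dyadic interval of $D_j$ slots. Its *children* are the frames of level $j-1$ inside it. Let $F^+$ consist of $F$ and two frames of the same level on each side. A pattern *visits $e$ near $F$* if it has a cell $(e,t)$ with $t\in F^+$. At level $j$, a pattern visits at most $5KD_j$ links near $F$, and the patterns visiting a given link near $F$ have mass at most $30D_j$.

A frame $\{t\}$ of level 0 has one *bin* per link $e$, consisting of the patterns that contain $(e,t)$. A frame $F$ of level $j\ge1$ has two kinds of bins.

1. For each link $e$ and child $F'$, the patterns visiting $e$ near $F'$ form a bin.
2. For each link $e$, take the patterns with a cell on $e$ in $F$ and sort them by decreasing number of such cells. Cut the list into bins of mass at most $m_j/8$, all but the last of mass at least $m_j/16$.

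Bins of the first kind have mass at most $30D_{j-1}\le m_j/8$. For $j\ge1$, a pattern lies in at most $26KD_j\le D_j^2$ bins of $F$.

**Definition 3.** A *witness* in a frame $F$ of level $j$ is a set of $m_j$ patterns of distinct flows that is of one of two types.

- A *crowd* is a subset of one bin of $F$.
- A *union*, for $j\ge1$, consists of $\Delta_{j-1}$ disjoint witnesses in children of $F$. There must be one link $e$ such that each of these parts contains a pattern visiting $e$ near $F$.

The witness is *forbidden* if all its patterns have class at most $j$.

Every pattern of a witness in $F$ has a cell in $F^+$.

**Lifting.** A pattern is *long* for a frame of level $j$ if its class is at least $j$. For each frame $F$ of positive level, the algorithm keeps a family $\mathcal A(F)$ of witnesses in children of $F$, made of chosen patterns. A pattern is *lifted in $F$* if it is long for $F$ and belongs to a member of $\mathcal A(F)$. It is *free in $F$* if it is lifted in no proper ancestor of $F$. We maintain three invariants.

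- (I1) Every member of $\mathcal A(F)$ contains a pattern that is long for $F$.
- (I2) No pattern that is long for $F$ lies in two members of $\mathcal A(F)$.
- (I3) All patterns in members of $\mathcal A(F)$ are free in $F$.

A frame $F$ of level $j$ is *bad* in either of two cases.

- (B1) Some bin of $F$ contains $m_j$ chosen patterns that are free in $F$.
- (B2) $j\ge1$, and more than $D_j^{1/4}$ patterns lifted in $F$ visit one link near $F$.

**Algorithm Lift-and-Spread**

1. Draw a pattern for each flow according to $x$. Let all families be empty.
2. While there is a bad frame $F$, find a witness $S$ in $F$ whose patterns are chosen and free in $F$ (Lemma 6).
   - If $S$ is forbidden, redraw the patterns of its flows and empty all families.
   - Otherwise add $S$ to $\mathcal A(G)$, where $G$ is the parent of $F$. From the families of the proper descendants of $G$, delete every member containing a pattern of $S$ that is long for $G$.
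3. Spread the lifted parts of the patterns over their frames (Lemma 8).

### B. Performance Analysis

A witness $S$ is an atom, with $\lambda(S)=\prod_{R\in S}2x_R$.

**Lemma 5.** *For each pattern $R$ and frame $F$ of level $j$, the witnesses in $F$ that contain $R$ have total $\lambda$-value at most $x_RD_{j+1}^{-5}$.*

*Proof.* For $j=0$ the total is at most $K\cdot2x_R\cdot12^{m_0-1}/(m_0-1)!$, which suffices by the choice of $m_0$.

Let $j\ge1$. Crowds contribute at most
$$2x_RD_j^2\,\frac{(m_j/4)^{m_j-1}}{(m_j-1)!}\le2x_RD_j^2\,(3/4)^{m_j-1}.$$

To form a union, first choose the part containing $R$. By induction, summing over the children of $F$, this contributes at most $x_RD_j^{-4}$. Next choose $e$, in at most $5Km_{j-1}D_j\le D_j^2$ ways. For each other part, choose a pattern visiting $e$ near $F$, a child of $F$, and a witness in that child containing the pattern. Each such part contributes a factor of at most $30D_j\cdot D_j\cdot D_j^{-5}\le1/2$. So unions contribute at most $x_R2^{1-\Delta_{j-1}}$.

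Since $m_j\ge\Delta_{j-1}\ge100\log D_{j+1}$, each of the two contributions is at most $x_RD_{j+1}^{-5}/2$. ∎

**Lemma 6.** *Given a bad frame $F$, we can find in polynomial time a witness in $F$ whose patterns are chosen and free in $F$.*

*Proof.* Case (B1) gives a crowd. Suppose that (B1) fails and that (B2) holds for a link $e$. Let $j$ be the level of $F$, and write $\Delta=\Delta_{j-1}$. We first bound the number of members of $\mathcal A(F)$ that share a pattern.

For a child $F'$, form a graph on the chosen patterns free in $F$. Two patterns are adjacent if they visit a common link near $F'$. Since (B1) fails, all degrees are at most $5KD_{j-1}m_j<\Delta^5$.

By (I3), a member of $\mathcal A(F)$ located in $F'$ is a set of vertices of this graph. Its diameter is less than $2^j$. Indeed, a crowd has diameter at most 1, and a union of parts of diameter at most $d$ has diameter at most $2d+1$.

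Let $R$ be a pattern that is not long for $F$. It has fewer than $2\Delta$ active slots, so it belongs to witnesses in at most $10\Delta$ children. By (I1) and (I2), the members in one child that contain $R$ contain distinct long patterns. All of these lie in a ball around $R$ with at most $\Delta^{5\cdot2^j}$ vertices. Hence $R$ lies in at most $\Delta^{5\cdot2^j+2}$ members. By (I2), the same bound holds for long patterns.

Each member has $m_{j-1}\le\Delta$ patterns. So more than $D_j^{1/4}/\Delta$ members contain a pattern visiting $e$ near $F$, and each of them meets at most $\Delta^{5\cdot2^j+3}$ members. By (3), $D_j^{1/4}\ge\Delta^{5\cdot2^j+5}$. A greedy choice therefore gives $\Delta$ disjoint such members. Their union is the required witness. ∎

**Lemma 7.** *Step 2 preserves the invariants and ends in expected polynomial time.*

*Proof.* Suppose that $S$ is added to $\mathcal A(G)$. It is not forbidden, which gives (I1). Its patterns are free in $F$, so they are free in $G$ and were not lifted in $G$. This gives (I2) and (I3) at $G$. The deletions restore (I3) below $G$.

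Consider the potential $\sum_F|F|^2|\mathcal A(F)|$, and let $G$ have level $j+1$. By (I2), at most $m_j$ members are deleted from each of at most $D_{j+1}$ families. So the potential grows by at least
$$D_{j+1}^2-m_jD_{j+1}D_j^2\ge1 .$$
Each member of $\mathcal A(F)$ has its own long pattern, which has a cell in $F^+$ and at least $|F|$ active slots. The potential is therefore polynomially bounded, and so is the number of iterations between two redraws. Only polynomially many frames need checking, since a bad frame of level $j$ is near a chosen cell and has $m_j\le n$.

It remains to count the redraws. A pattern in a forbidden witness of level $j$ has fewer than $2\Delta_j$ active slots, so it has cells near at most $10\Delta_j$ frames of that level. By Lemma 5, the forbidden witnesses involving one flow have total $\lambda$-value at most $\sum_j10\Delta_jD_{j+1}^{-5}\le1/8$. By Lemma 1, the expected number of redraws is at most $n/2$. ∎

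We now construct the warps. Let $R$ be a chosen pattern of class at least $j\ge1$. Its span contains a whole frame of level $j$. Divide the span into *blocks of level $j$*, one for each such frame, which is called the *home* of the block. The leftover slots at the two ends are attached to the first and last block.

A block with home $F$ lies in $3F$, and the blocks of one level refine those of the next. Mark a block of level $j$ if it meets a frame of level $j$ in which $R$ is lifted. A *task* is a marked block that is not contained in a marked block of higher level. The tasks of $R$ are disjoint. We need two facts.

- (T1) If a slot $t$ of the span lies in no task of level above $j$, then $R$ is free in the frame of level $j$ containing $t$. Otherwise $t$ would lie in a marked block of higher level.
- (T2) At most $3D_j^{1/4}$ tasks with a given home $F$ of level $j$ use a given link. Indeed, the pattern of such a task is lifted in one of the three frames of $3F$ and visits the link near that frame. No frame is bad, so (B2) gives the bound.

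**Lemma 8.** *In expected polynomial time we can map the slots of each task into its home, monotonically and at most 8-to-1, with the following bounds. Every cell receives at most 24 cells of tasks. Every frame of level $j\ge1$ receives, on each link, at most $K(3D_j^{1/4}+3)$ cells from tasks of level at least $j$.*

*Proof.* We proceed from the highest level down. A frame of level $j$ holds *pieces*, namely its own tasks and the intervals passed down by its parent. We maintain that every piece has at most $L_j=(4+4\cdot2^{-j})D_j$ slots, and that at most three pieces passed down to a frame use any given link. By (T2), at most $3D_j^{1/4}+3$ pieces of a frame then use a link.

Let a frame of level $j\ge1$ have $c=D_j/D_{j-1}$ children, and put $M=c/2^{j+3}$. Cut each piece into $c-M$ consecutive parts of nearly equal length. Since $D_{j-1}\ge2^{j-1}$, each part has at most
$$\frac{L_j}{c-M}+1\le\big(4+4\cdot2^{-j}+2\cdot2^{-j}+2\cdot2^{-j}\big)D_{j-1}=L_{j-1}$$
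slots. Give each piece an independent uniform offset $o\in\{0,\dots,M-1\}$, and pass its $u$-th part to child $u+o$. Forbid any four pieces from using the same link in the same child.

A piece has at most $K$ cells on a link. By (3), the expected number of pieces using a given link in a given child is at most
$$(3D_j^{1/4}+3)K/M\le D_j^{-0.7}.$$
A piece has at most $8KD_j$ cells in all. So the forbidden atoms involving it have total $\lambda$-value at most $16\cdot8KD_j\cdot D_j^{-2.1}\le1/8$, and Lemma 1 applies.

At level 0 a piece has at most $L_0=8$ slots, and we map all of them to the slot that holds it. Both bounds follow. ∎

*Proof of Theorem 3.* Use Lemma 8 on tasks, and put $\varphi(t)=t$ elsewhere. Every home lies inside its own task, so $\varphi$ is a warp.

By (T1), a cell outside all tasks belongs to a pattern that is free in its slot. Since (B1) fails at level 0, one parity group has $N(e,t)\le m_0+24$. This proves (a).

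For (b), let $F$ have level $j\ge1$. We claim that the chosen patterns free in $F$ have at most $Km_j+16\,\ell(e,F)$ cells on $e$ in $F$. Each bin of the second kind contains fewer than $m_j$ of these patterns. The first bin accounts for at most $Km_j$ cells. In a later bin, every pattern has at most as many such cells as the $x$-weighted average of the preceding bin, whose mass is at least $m_j/16$. Summing over the bins proves the claim.

A cell mapped into $F$ either comes from a task of level at least $j$, or comes from $3F$ and belongs, by (T1), to a pattern that is free in the frame of level $j$ containing the cell. Hence
$$N(e,F)\le K(3D_j^{1/4}+3)+3Km_j+16\,\ell(e,3F)\le16\,\ell(e,3F)+D_j^{1/2}.$$
For $D_j\le|I|<D_{j+1}$, sum this over the frames $F\subseteq I$. Since $D_j^{1/2}\ge\log^2D_{j+1}$, we get
$$N(e,I)\le48\,\ell(e,3I)+|I|/\log^2|I| .$$
Adding the two parity groups, and undoing the doubling of $x$, gives (b). ∎

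### C. The Speedup Guarantee

**Theorem 4.** *Consider a feasible packet instance with $\min\{k_i,H_i\}\le\kappa$ for every flow $i$. In expected time polynomial in the input size and $T$, we can choose one listed path per flow and meet all deadlines with speedup $O(\Lambda(\kappa))$.*

*Proof.* Apply Lemma 3. We schedule the flows with $H_i\le\kappa$ and the remaining flows separately, and add the two speedups.

*Short paths.* Apply Lemma 4, and shrink each $E_{e,J}$ to measure exactly $|J|/2$. Turn a plan into an option with rate $1/3$ on $E_{e,J}$ for each pair $(e,J)$ that it uses. Then $\ell\le1$ and $v_i=k_iz_i/6$. Apply Lemma 2.

Call an index $\nu$ *spoiled* if, on some hop, more than half of the volume $z_i/6$ in slot $J(\nu,h)$ is blocked. By (1), fewer than $k_i/2$ indices are spoiled. Assign at most two packets to each unspoiled index, and send them in the unblocked parts of its slots. Since $2p_i<16z_i$, the rates need to be scaled by at most 192. The speedup is at most $192(2q+1)=O(\Lambda(\kappa))$.

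*Few packets.* Now $k_i\le\kappa$. Let $k\ge\kappa$ be the least power of two for which $K=k^2$ is large enough for Theorem 3. *Band* $b\in\mathbb Z$ consists of the flows with $\eta_b\le z_i<k\eta_b$, where $\eta_b=k^b$. In this band, take dyadic intervals of length $\eta_b$ as unit slots.

Apply Lemma 4 to the band alone. Turn each plan into the pattern formed by the unit cells of its sets $E_{e,J}$. This pattern has at most $k$ cells in a slot and at most $k^2$ on a link, and the load satisfies $\ell_b\le3$. Apply Theorem 3 to each band.

Divide the work $p_i$ of each packet on each hop equally among its cells. There are at least $z_i/(2\eta_b)$ of them, so each gets work at most $16\eta_b$. If $t$ is the $a$-th slot that the warp sends to $\varphi(t)$, give the cells in slot $t$ the $a$-th eighth of $\varphi(t)$ as their *service window*. These windows lie in $[r_i,d_i]$ and are strictly ordered along the path of each packet. It suffices to complete the work of every cell inside its service window.

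Fix a link $e$ and a dyadic interval $I$. We bound the work whose service windows lie in $I$.

- Bands with $\eta_b/8>|I|$ contribute nothing.
- There are $O(1)$ bands with $\eta_b/8\le|I|<K^{20000}\eta_b$. By Theorem 3(a), each contributes $O(\Lambda(K))|I|$.
- By Theorem 3(b), the other bands contribute at most
$$\sum_b\Big(16\cdot96\,\eta_b\,\ell_b(e,3I)+\frac{32|I|}{\log^2(|I|/\eta_b)}\Big).$$

For the bands in this last sum, every slot of a plan that meets $3I$ lies inside one of its three dyadic parts. So (2) gives $\sum_b\eta_b\ell_b(e,3I)\le3|I|$. The numbers $\log(|I|/\eta_b)$ are distinct positive integers, so the second terms also sum to $O(|I|)$.

The work inside every dyadic interval is thus $O(\Lambda(\kappa))$ times its length. The service windows are dyadic, so the same holds for an arbitrary interval, by considering its maximal dyadic subintervals. Under this condition, preemptive Earliest Deadline First at speed $O(\Lambda(\kappa))$ completes all work inside its service windows [11]. ∎

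By Theorem 2, the speedups in Theorems 1 and 4 are optimal up to a constant factor unless NP ⊆ BPP.

## VI. Related Work

### A. Energy-Efficient Routing

Andrews, Fernández Anta, Zhang and Zhao [12] studied speed scaling for permanent demands. For dynamic power, constant ratios follow by rounding convex programs [13], [14], and our energy estimate uses the same kind of moment bound. With idle power, Antoniadis et al. [15] obtained a polylogarithmic ratio for permanent demands. Ferreira et al. [16] routed permanent unsplittable flows in Clos networks with congestion $9/5$. Wang et al. [1] combined routing with release times and deadlines. Theorem 1 bounds the peak rate and the dynamic energy of one schedule in their setting, relative to given path lists.

### B. Network Scheduling and Routing

Leighton, Maggs and Rao [5] scheduled unit packets on given paths in time linear in congestion plus dilation; see also Rothvoß [17]. Lemma 8 follows their method of refining random delays. Srinivasan and Teo [6] added path selection, Koch et al. [18] considered messages of several packets, and Feige and Scheideler [19] treated unequal operation lengths. Individual delay requirements have been studied for sessions with fixed rates [20], [21], and for throughput under stochastic arrivals [22]. To our knowledge, none of these results gives a speedup independent of path length for arbitrary time windows, or identifies the dependence on $\min\{k,H\}$.

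For permanent demands, the bound $O(\Lambda(H))$ is due to Leighton, Lu, Rao and Srinivasan [3]; see also [4]. Keeping a flow on one path resembles the elimination of job migration by Kalyanasundaram and Pruhs [23]. The reduction in Theorem 2 adapts the use of multi-prover systems for congestion hardness in [24], [25].

Several other ingredients are borrowed. Symmetric polynomials as certificates of overload come from [26] and [4], and sorted bins come from [27]. Lemma 4 is the standard passage from Carleson to sparse families [28]. The hierarchy of witnesses draws on the deletion method [29] and on the multi-scale analysis of errors by Gács [30].

## VII. Conclusions

We studied offline single-path scheduling with hard deadlines on identical preemptive links, with explicit path lists. For packet flows, the speedup needed by an efficient algorithm is $\Theta(\log\kappa/\log\log\kappa)$, where $\kappa$ bounds, for each flow, the smaller of its packet count and its path length. For fluid flows the same bound holds with $\kappa=H$, and it is compatible with a constant ratio for dynamic energy. The lower bounds assume NP ⊄ BPP. Energy guarantees for packets, bounded buffers, and the joint treatment of idle power are not settled here.
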